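# Double exponential decay and failure of Floquet theory for the heat equation in a periodically moving domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with zero Dirichlet data in a periodically moving domain. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain of revolution other than a planar disc, for example a ball in $\mathbb R^3$ or a planar annulus. We construct $C^\infty$ periodic motions of $\Omega$, with any prescribed period and arbitrarily small amplitude, for which a nonzero solution is eventually bounded by $\exp(-e^{\sigma t})$. No smooth periodic motion allows a decay faster than double exponential. For the reversed motions, the closed span of the Floquet solutions has infinite codimension. The velocity can also be made arbitrarily small if the period is allowed to be long.

## 1 Introduction and Main results

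In a fixed bounded domain, every nonzero solution of the Dirichlet heat equation decays at an exponential rate, given by an eigenvalue. A moving boundary changes this picture. Li, Tang and Gao [1] studied the interval $(0,(1+kt)^\alpha)$. They found polynomial decay for $\alpha\ge\frac12$ and stretched exponential decay for $0<\alpha<\frac12$, and they restored exponential decay by a backstepping feedback when $\alpha\le1$. Degenerate equations and other norms are treated in [2, 3]. The motion itself was used as a control in [4, 5]. These works raise the question of how far the motion alone can change the type of decay.

The basic case in which one expects no change is a small, smooth, periodic motion. Floquet theory suggests that the eigenvalues are simply replaced by Floquet exponents, so that no nonzero solution decays faster than every exponential. For scalar equations on an interval this is a theorem of Chow, Lu and Mallet-Paret [7]. In higher dimensions, the completeness of Floquet solutions is a classical problem; see Kuchment [6].

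Several kinds of parabolic equations are known to have very small solutions. Miller [9], following Pliś [8], obtained solutions vanishing in finite time, with coefficients that are only Hölder continuous in time. Time-periodic examples of superexponential decay were given for abstract equations in [10] and for systems on the circle in [11]. Double exponential decay was obtained by Krymskii, Logunov and Pagano [12] with a continuous complex drift, and by Rowan [13] with a bounded incompressible drift. Rowan also obtained an unspecified superexponential rate with a uniformly smooth drift on $\mathbb T^4$. The drifts in [12, 13] are not periodic in time. We have found no such example in the literature for the heat equation in a smooth, periodically moving domain.

In this paper, a *domain* is a bounded connected open subset of $\mathbb R^n$, $n\geq2$, with $C^\infty$ boundary. A *motion* of $\Omega$ on a time interval $I$ is a $C^\infty$ map $\Phi:\overline\Omega\times I\to\mathbb R^n$ such that each $\Phi_t=\Phi(\cdot,t)$ is an embedding. It is *$T$-periodic* if $I=\mathbb R$ and $\Phi_{t+T}=\Phi_t$. With $\Omega_t=\Phi_t(\Omega)$, we study
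$$
\begin{cases}
u_t-\Delta u=0, & x\in\Omega_t,\ t>0,\\
u=0, & x\in\partial\Omega_t,\ t>0,\\
u(\cdot,0)=u_0\in L^2(\Omega_0).
\end{cases}\tag{1.1}
$$
We write $\|\cdot\|$ for $L^2$ norms and the corresponding operator norms. The following facts are standard (see [17] and the Appendix).

**Lemma 1.1.** *For any motion, each datum in $L^2(\Omega_s)$ at time $s$ generates a unique solution. It is smooth up to the boundary for $t>s$, and continuous in $H^1_0$ at $t=s$ if the datum is in $H_0^1$. The solution operator $U(t,s):L^2(\Omega_s)\to L^2(\Omega_t)$, $t>s$, is a compact contraction. Its adjoint is the solution operator of the reversed motion.*

**Definition 1.1.** A solution *decays double exponentially with exponent $\sigma>0$* if $\|u(t)\|\le\exp(-e^{\sigma t})$ for all large $t$. For a $T$-periodic motion, a *Floquet solution* is a complex solution whose initial value is a generalized eigenvector of $U(T,0)$.

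We call $\Omega$ a *domain of revolution* if it is invariant under all rotations of the variable $x'=(x_1,x_2)$. Our main result is the following.

**Theorem 1.1.** *Let $\Omega\subset\mathbb R^n$ be a domain of revolution, and assume that it is not a disc if $n=2$. Fix an integer $r\ge2$.*

*(i) For all $T,\sigma,\delta>0$ there is a $T$-periodic motion of $\Omega$ with*
$$\sup_t\|\Phi_t-\mathrm{id}\|_{C^r(\overline\Omega)}\le\delta$$
*for which (1.1) has a nonzero real solution that decays double exponentially with exponent $\sigma$.*

*(ii) There is $c=c(\Omega,r)>0$ such that, for every small $\delta>0$, some periodic motion with*
$$\|\Phi-\mathrm{id}\|_{C^r(\overline\Omega\times\mathbb R)}\le\delta$$
*has a nonzero real solution that decays double exponentially with exponent $c\delta$. Here the period depends on $\delta$.*

**Corollary 1.1.** *For each motion in Theorem 1.1, the solutions that decay faster than every exponential form an infinite-dimensional space. For the reversed motion $\Phi_{-t}$, the closed span of the initial values of all Floquet solutions has infinite codimension in $L^2(\Omega_0)$.*

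The double exponential form of the rate cannot be improved. Let $V=\partial_t\Phi_t\circ\Phi_t^{-1}$ be the velocity field, and put
$$
\omega(t)=\tfrac12\|V(t)\|_{L^\infty(\Omega_t)}^2+(2n+2)\|DV(t)\|_{L^\infty(\Omega_t)}.\tag{1.2}
$$

**Theorem 1.2.** *If $\sigma>\sup_{t\ge0}\omega(t)$, then every nonzero solution of (1.1) satisfies $\|u(t)\|>\exp(-e^{\sigma t})$ for all large $t$.*

The supremum is finite for every periodic motion. It is $O(\delta)$ in Theorem 1.1(ii), so the exponent $c\delta$ has the optimal order. Theorem 1.2 is proved by the classical Dirichlet quotient argument; see [16].

Theorem 1.1 comes from a perturbation result. We say that a motion *rests in $D$* on an interval if $\Phi_t$ is independent of $t$ there and $\Omega_t=D$. For a domain of revolution, set
$$R(D)=\sup_{x\in D}|x'|,\qquad \mathcal I(D)=|D|^{2/n}R(D)^{-2}.$$

**Theorem 1.3.** *Let $\Phi$ be a $T$-periodic motion which, in each period, rests in $D_0$, passes through domains of revolution to $D_1$, rests in $D_1$, and returns to $D_0$ in any way. Let $\Gamma_j\subset\partial D_j$, $j=0,1$, be nonempty, relatively open and real analytic. Assume that*
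$$0<\sigma T<\log\frac{\mathcal I(D_1)}{\mathcal I(D_0)}.$$
*Then, for every sufficiently large integer $p$, there are $pT$-periodic motions, arbitrarily close to $\Phi$ in $C^\infty$, for which (1.1) has a nonzero real solution that decays double exponentially with exponent $\sigma$. They are obtained by displacing $\Gamma_0$ and $\Gamma_1$ during the rests.*

**Remark 1.1.** On the way from $D_0$ to $D_1$ we follow a solution of high angular frequency, whose decay rate scales like $R^{-2}$. On the way back we follow a solution whose rate scales like $|\Omega_t|^{-2/n}$, as in Weyl's law. A small displacement without rotational symmetry transfers the state from one solution to the other, and each cycle multiplies the rate. Gaining energy by periodically breaking a symmetry is an idea of Turaev for quantum systems [14]; see also [15]. Switching infinitely often between solutions goes back to [8, 9].

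The main difficulty is periodicity. The displacement made for one transfer is repeated in every period, and it is not negligible at the higher frequencies reached later. We place the transfers in nested time intervals, cross all older displacements by a non-perturbative argument (Lemma 2.3), and determine all displacements together by a fixed point theorem.

Section 2 contains the estimates for a given motion and the proof of Theorem 1.2. Section 3 gives the construction and proves the other results. Two standard lemmas are proved in Section 4.

## 2 The stability of (1.1)

All functions are real, except in the proof of Corollary 1.1 and when holomorphic extensions are used. For $0\ne f\in L^2(D)$, let
$$N(f)=\|\nabla f\|^2/\|f\|^2,$$
with $N(f)=\infty$ if $f\notin H_0^1(D)$. Let $E_\mu=E_\mu(D)$ be the span of the Dirichlet eigenfunctions with eigenvalue at most $\mu$. We denote by $\Pi_X$ the orthogonal projection onto $X$. The *distortion* of a motion on a compact time interval is $\exp\int\omega\,dt$.

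**Lemma 2.1.** *Let $U$ be the solution operator of a motion of duration $\tau$ and distortion at most $\kappa$. Then $U$ and $U^*$ are injective, and for nonzero $f$ and $\psi$,*
$$N(Uf)\le\kappa N(f),\qquad N(U^*\psi)\le\kappa N(\psi),\tag{2.1}$$
$$e^{-\kappa\tau N(f)}\|f\|\le\|Uf\|\le e^{-\tau N(Uf)/\kappa}\|f\|.\tag{2.2}$$

**Proof of Lemma 2.1.** Let $u$ be a solution and write $N=N(u(t))$. As long as $u(t)\ne0$,
$$\frac d{dt}\log\|u\|=-N.\tag{2.3}$$
On the boundary $u_t=-(V\cdot\nu)\partial_\nu u$. Hence
$$\frac d{dt}\|\nabla u\|^2=-2\|\Delta u\|^2-\int_{\partial\Omega_t}(V\cdot\nu)(\partial_\nu u)^2,$$
and therefore
$$\|u\|^2N'=-2\|\Delta u+Nu\|^2-\int_{\partial\Omega_t}(V\cdot\nu)(\partial_\nu u)^2.$$
By Rellich's identity, the boundary integral equals
$$2\int_{\Omega_t}(\Delta u+Nu)\,V\cdot\nabla u+2\int_{\Omega_t}DV\,\nabla u\cdot\nabla u-\int_{\Omega_t}\operatorname{div}V\,(|\nabla u|^2-Nu^2).$$
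Young's inequality now gives $N'\le\omega N$. Thus $N$ cannot blow up, and (2.3) shows that $u$ never vanishes. Moreover $N(u(t))\le\kappa N(u(s))$ for $s\le t$. Together with (2.3), this proves the assertions on $U$. Those on $U^*$ follow by reversing the motion. $\square$

**Proof of Theorem 1.2.** Let $\bar\omega=\sup\omega$. For $t\ge1$, (2.2) gives
$$\|u(t)\|\ge\|u(1)\|\exp\big(-te^{\bar\omega t}N(u(1))\big).$$
Since $u(1)\ne0$, $N(u(1))<\infty$ and $\sigma>\bar\omega$, the result follows. $\square$

The next lemma supplies the two families of solutions described in Remark 1.1.

**Lemma 2.2.** *Let $U$ be the solution operator of a motion from $D$ to $D'$, and let $\gamma>0$. Assume that either*

*(a) $\gamma<(|D|/|D'|)^{2/n}$, or*

*(b) all domains of the motion are domains of revolution, and $\gamma<(R(D)/R(D'))^2$.*

*Then for every large $\mu$ there is a nonzero $b\in E_\mu(D)$ with $Ub\perp E_{\gamma\mu}(D')$.*

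**Proof of Lemma 2.2.** (a) By Weyl's law, $\dim E_\mu(D)>\dim E_{\gamma\mu}(D')$ for large $\mu$. So there are more unknowns than linear conditions.

(b) Let $\varphi$ be the polar angle of $x'$. For $m\ge1$, let $\mathcal X_m$ consist of the $L^2$ functions $F_1\cos m\varphi+F_2\sin m\varphi$ with $F_1,F_2$ rotation invariant. The operator $U$ and the Dirichlet Laplacians commute with rotations. Hence $U\mathcal X_m(D)\subset\mathcal X_m(D')$, and these spaces are spanned by eigenfunctions.

Choose $0<R_*<R(D)$ with $\gamma<(R_*/R(D'))^2$. Choose a nonzero rotation invariant $F\in C_c^\infty(D)$ supported in $\{|x'|>R_*\}$. For $m=\lfloor R_*\sqrt{\mu-N(F)}\rfloor$,
$$N(F\cos m\varphi)\le N(F)+m^2R_*^{-2}\le\mu.$$
So a lowest eigenfunction $b$ in $\mathcal X_m(D)$ belongs to $E_\mu(D)$. On $\mathcal X_m(D')$, the angular derivative alone gives $N\ge m^2R(D')^{-2}$. This exceeds $\gamma\mu$ for large $\mu$, and hence $Ub\perp E_{\gamma\mu}(D')$. $\square$

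We next connect two prescribed states across a motion about which only the distortion is known. The error at the entrance has low frequency, and the error at the exit has high frequency.

**Lemma 2.3.** *Let $\theta>1$, and let $W$ be the solution operator of a motion from $D$ to $D$ of duration $\tau$ and distortion at most $\theta$. Let $0\ne a\in L^2(D)$ and $0\ne b\in E_\mu$. Then there are $f\in E_{\theta^6\mu}$, $g\perp E_\mu$ and $c>0$ such that*
$$W(a+f)=c\,(b+g),$$
$$\|f\|\le C_\theta\|a\|,\qquad\|g\|\le C_\theta\|b\|,\qquad c\|b\|\ge C_\theta^{-1}e^{-\theta^3\mu\tau}\|a\|.$$
*The constant $C_\theta$ depends only on $\theta$. For fixed $a,b,\mu$, one can choose $f,g,c$ to depend continuously on $W$ in the operator norm.*

**Proof of Lemma 2.3.** We may assume $\|a\|=\|b\|=1$. We use the following fact. Let $X,Y$ be finite-dimensional subspaces with $\|\Pi_Xy\|\ge c_0\|y\|$ for all $y\in Y$, where $c_0>0$. Then, for $y\in Y$, the vector
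$$x=\Pi_X(\Pi_Y\Pi_X\Pi_Y+I-\Pi_Y)^{-1}y\tag{2.4}$$
lies in $X$ and satisfies $\Pi_Yx=y$ and $\|x\|\le\|y\|/c_0$.

(1) Take $X=E_{\theta^6\mu}$ and $Y=W^*E_{\theta^4\mu}$. For $y\in Y$, (2.1) gives
$$\theta^6\mu\|y-\Pi_Xy\|^2\le\|\nabla y\|^2\le\theta^5\mu\|y\|^2.$$
So the fact applies with $c_0^2=1-\theta^{-1}$. It yields $f_1\in X$ with $\|f_1\|\le C_\theta$ and $a+f_1\perp Y$. This means $W(a+f_1)\perp E_{\theta^4\mu}$. By (2.2),
$$\|W(a+f_1)\|\le C_\theta e^{-\theta^3\mu\tau}.\tag{2.5}$$

(2) Now take $X=WE_{\theta^2\mu}$ and $Y=E_\mu$. Let $y\in Y$ be a unit vector, and put $s=\|\Pi_Xy\|$ and $\psi=y-\Pi_Xy$. Since $W^*\psi\perp E_{\theta^2\mu}$, Lemma 2.1 gives $\|\nabla\psi\|\ge\sqrt{\theta\mu}\,\|\psi\|$. It also gives $\|\nabla\Pi_Xy\|\le\sqrt{\theta^3\mu}\,s$. Therefore
$$\sqrt{\theta\mu}\,(1-s)\le\|\nabla\psi\|\le\sqrt\mu+\sqrt{\theta^3\mu}\,s.$$
Thus $s$ has a positive lower bound depending only on $\theta$. By (2.4), there is $z\in X$ with $z-b\perp E_\mu$ and $1\le\|z\|\le C_\theta$.

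Write $Wf_2=cz$, where $f_2\in E_{\theta^2\mu}$ is a unit vector and $c>0$. By (2.2), $c\ge C_\theta^{-1}e^{-\theta^3\mu\tau}$. In view of (2.5), the vectors
$$f=f_1+f_2,\qquad g=z-b+c^{-1}W(a+f_1)$$
have the required properties.

Finally, $W$ and $W^*$ are injective, so the projections onto $WE_{\theta^2\mu}$ and $W^*E_{\theta^4\mu}$ depend continuously on $W$. The continuity of $f,g,c$ follows from (2.4). $\square$

## 3 Double exponential stabilization

Steps 1–5 prove Theorem 1.3.

### Step 1. Control by a small displacement of the boundary

Let $D$ be a domain and $S(t)$ its Dirichlet heat semigroup. On finite sums of eigenfunctions we also use $S(-t)=S(t)^{-1}$.

For $h\in C^\infty(\partial D\times[0,\tau])$, let $\xi_h$ be the extension of $h\nu$ to $\overline D$ which is constant along normals, multiplied by a fixed cutoff near $\partial D$. If $\|h\|_{C^2}$ is small, then $\mathrm{id}+\xi_h$ is a motion of $D$. When $h$ vanishes at $t=0$ and $t=\tau$, we denote its solution operator by $U_h:L^2(D)\to L^2(D)$.

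**Lemma 3.1.** *There is a linear map $h\mapsto L(h)$, with values in the bounded operators on $L^2(D)$, such that $\|L(h)\|\le C\|h\|_{C^2}$ and, for small $h,h'$ as above,*
$$\|U_h-U_{h'}\|\le C\|h-h'\|_{C^2},\qquad\|U_h-S(\tau)-L(h)\|\le C\|h\|_{C^2}^2.$$
*The constant $C$ and the required smallness depend only on $D$. If $h$ vanishes near $t=0$ and $t=\tau$, then*
$$\langle L(h)a,\psi\rangle=\int_0^\tau\!\!\int_{\partial D}h\;\partial_\nu S(t)a\;\partial_\nu S(\tau-t)\psi.\tag{3.1}$$

The proof is in the Appendix. To invert (3.1), we need a lower bound for a product of two normal derivatives. As in [19], we combine observability with analyticity.

**Lemma 3.2.** *Let $\Gamma\subset\partial D$ be nonempty, relatively open and real analytic. There are $C>0$ and $0\le\chi\in C_c^\infty(\Gamma\times(\frac14,\frac34))$ with the following property. If $0<\ell\le1$, $\Lambda\ge\ell^{-2}$, and $a,\psi$ are unit vectors with $N(a),N(\psi)\le\Lambda$, then*
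$$\int_0^\ell\!\!\int_\Gamma\chi(x,t/\ell)\,\big|\partial_\nu S(t)a\;\partial_\nu S(\ell-t)\psi\big|^2\ge e^{-C\Lambda\ell}.$$

**Proof of Lemma 3.2.** We use three known results.

* *Boundary observability* [18, 19]. For every nonempty open $\Gamma'\subset\partial D$ there is $C$ such that $\|S(\tau)f\|\le e^{C/\tau}\|\partial_\nu S(\cdot)f\|_{L^2(\Gamma'\times(0,\tau))}$ for $0<\tau\le1$.
* *Analyticity at the boundary* [20]. A harmonic function vanishing on an analytic piece of the boundary extends holomorphically to a complex neighbourhood of any given point of that piece. The extension is bounded by a constant times the $L^2$ norm of the function. The neighbourhood and the constant do not depend on the function.
* *Remez inequality* [21]. If $Q\subset\mathbb R^n$ is a cube, $Z\subset Q$ has positive measure, and $P$ is a polynomial of degree at most $d$, then $\sup_Q|P|\le(4n|Q|/|Z|)^d\sup_Z|P|$.

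Let $y\mapsto x(y)$ be an analytic chart of $\Gamma$, defined near $0\in\mathbb R^{n-1}$. Put
$$F(y,s)=(\partial_\nu S(\ell s)a)(x(y)).$$
If $\phi_k$ is a normalized eigenfunction with eigenvalue $\lambda_k$, then $e^{\sqrt{\lambda_k}x_{n+1}}\phi_k(x)$ is harmonic in $D\times(-1,1)$. Hence $\partial_\nu\phi_k(x(y))$ extends holomorphically to a fixed polydisc, with the bound $Ce^{\sqrt{\lambda_k}}$. So $F$ is holomorphic in a polydisc of fixed radius $r_1\le\frac14$ about $(0,\frac12)$, and there
$$|F|\le C\sum_ke^{\sqrt{\lambda_k}-\lambda_k\ell/4}\le e^{C/\ell}=:B.$$

Let $Q$ be the closed real cube with centre $(0,\frac12)$ and half-side $r_1/(24n)$. We have $\|S(t)a\|\ge e^{-\Lambda\ell}$ for $t\le\ell$, and $1\le1/\ell\le\Lambda\ell$. Thus boundary observability gives $\sup_Q|F|\ge e^{-C\Lambda\ell}$.

The Taylor polynomial of degree $d$ approximates $F$ on $Q$ within $B(24n)^{-d}$. If $Z\subset Q$ and $|Z|\ge|Q|/3$, the Remez inequality gives
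$$\sup_Q|F|\le(12n)^d\sup_Z|F|+2^{1-d}B.$$
Take $d=\lceil C'\Lambda\ell\rceil$ with $C'$ so large that the last term is at most $\frac12\sup_Q|F|$. Then $\sup_Z|F|\ge e^{-C''\Lambda\ell}$. Consequently $|F|\ge\frac12e^{-C''\Lambda\ell}$ outside a subset of $Q$ of measure less than $|Q|/3$.

The same holds for $(\partial_\nu S(\ell(1-s))\psi)(x(y))$, since $Q$ is symmetric under $s\mapsto1-s$. Both lower bounds therefore hold on a set of measure at least $|Q|/3$. It remains to take $\chi=1$ on the image of $Q$ and to use $\ell\ge e^{-\Lambda\ell}$. $\square$

**Corollary 3.1.** *Let $a,\ell,\Lambda$ be as in Lemma 3.2, and let $Y$ be a finite-dimensional space with $N\le\Lambda$ on $Y\setminus\{0\}$. There is a linear map $\mathcal R$ from $Y$ to the smooth functions supported in $\operatorname{supp}\chi(\cdot,\cdot/\ell)$ such that*
$$\Pi_YL(\mathcal Rz)a=z,\qquad\|\mathcal Rz\|_{C^k}\le B_k\,e^{C_0\Lambda\ell}\|z\|\quad(k\ge0).\tag{3.2}$$
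*Here $C_0$ depends only on $D,\Gamma$, and $B_k$ only on $D,\Gamma,k$. For fixed $a$ and $\ell$, the operator $\mathcal R\Pi_Y:L^2\to C^k$ depends continuously on $\Pi_Y$.*

**Proof of Corollary 3.1.** Put
$$\mathcal H\psi=\chi(x,t/\ell)\,\partial_\nu S(t)a\;\partial_\nu S(\ell-t)\psi,\qquad\mathcal G\psi=L(\mathcal H\psi)a.$$
Parabolic smoothing bounds $\mathcal H:L^2\to C^k$ by a constant times a negative power of $\ell$, and hence by $B_ke^{1/\ell}$. By (3.1) and Lemma 3.2, $\langle\mathcal G\psi,\psi\rangle\ge e^{-C\Lambda\ell}\|\psi\|^2$ on $Y$. So
$$\mathcal Rz=\mathcal H(\Pi_Y\mathcal G\Pi_Y+I-\Pi_Y)^{-1}z$$
has all the stated properties. $\square$

### Step 2. The frequencies and the nested windows

Consider the motion in Theorem 1.3. Denote its rests by $[s_j,t_j]$, $j\in\mathbb Z$, where
$$s_j<t_j<s_{j+1},\qquad s_{j+2}=s_j+T,\qquad t_{j+2}=t_j+T,\qquad s_1\le0.$$
The domain during the $j$th rest is $D_j$. Indices of $D_j$, $\Gamma_j$ and of the numbers $\gamma_j$ below are read modulo $2$. Put $U_j=U(s_{j+1},t_j)$.

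By the hypothesis on $\sigma$, we can choose positive numbers
$$\gamma_0<\big(R(D_0)/R(D_1)\big)^2,\qquad\gamma_1<\big(|D_1|/|D_0|\big)^{2/n},\qquad\theta>1$$
such that
$$\rho:=\gamma_0\gamma_1\theta^{-16}>e^{\sigma T}.\tag{3.3}$$
Let $\kappa$ be the maximum of $\theta$ and the distortions of the motion on the intervals $[t_j,s_{j+1}]$. Let $\tau_0$ be the minimum of the numbers $s_{j+1}-t_j$ and $(t_j-s_j)/2$. Take $C_0$ and $B_k$ in (3.2) valid for both pairs $(D_j,\Gamma_j)$, and set
$$K=\frac{\kappa\theta^8}{\min(1,\gamma_0,\gamma_1)},\qquad M=\frac{2\kappa KT}{\tau_0},\qquad A=C_0\kappa M+1.\tag{3.4}$$
Fix any integer $p$ such that
$$q:=\rho^{p/2}\ge4+\frac{4(2A+1)}{\theta-1}.\tag{3.5}$$

The last parameter is a large number $\mu_0$. All estimates below are asserted for sufficiently large $\mu_0$, uniformly in the indices. Define
$$\mu_{j+1}=\theta^{-8}\gamma_j\mu_j,\qquad\ell_j=\mu_j^{-1/2},\qquad d_j=(q/4-1)\ell_j\qquad(j\ge0).$$
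Then $\mu_{j+2}=\rho\mu_j$ and $\ell_{j+2p}=\ell_j/q$. By (3.5),
$$(\theta-1)\mu_jd_j\ge(2A+1)\sqrt{\mu_j}.\tag{3.6}$$

For $j\ge1$ we place a window at each end of the $j$th rest:
$$J_{2j-1}=[s_j,s_j+\ell_j],\qquad J_{2j}=[t_j-\ell_j,t_j].$$
From now on $i\ge1$ numbers the windows, and $j=\lceil i/2\rceil$. Put
$$\eta_i=e^{-A\sqrt{\mu_j}},\qquad\text{so that}\quad\eta_{i+4p}=\eta_i^{\,q}.$$

Let $\chi_i$ be the cutoff of Lemma 3.2 for $(D_j,\Gamma_j)$, rescaled to $J_i$. Its support in time lies in the middle half of $J_i$. Define
$$\mathcal K_i=\{h_i\in C^\infty(\partial D_j\times\mathbb R):\ \operatorname{supp}h_i\subset\operatorname{supp}\chi_i,\ \ \|h_i\|_{C^k}\le B_k\eta_i\ \text{for all }k\}.$$
The product $\mathcal K=\prod_i\mathcal K_i$ is convex, and it is compact in the product of the $C^\infty$ topologies.

To an element of $\mathcal K$ we associate the displacement
$$h(x,t)=\sum_{i\ge1}\sum_{m\in\mathbb Z}h_i(x,t+mpT).\tag{3.7}$$
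We replace $\Phi_t$ by $(\mathrm{id}+\xi_h)\circ\Phi_t$ during the rests. The series converges in every $C^k$, uniformly on $\mathcal K$, and
$$\|h\|_{C^k}\le B_k\sum_i\eta_i\longrightarrow0\qquad(\mu_0\to\infty).\tag{3.8}$$
All derivatives of $h$ vanish at the ends of the rests. We thus obtain a smooth $pT$-periodic motion, whose distortion on each rest is at most $\theta$.

For this motion, let $H_i$ be the solution operator across $J_i$. Let $G_i$ be the solution operator across the gap between $J_i$ and $J_{i+1}$. Every gap has length at least $\tau_0$ and distortion at most $\kappa$. The position of the supports gives three facts.

* On $J_i$, the displacement consists of $h_i$ and translates of $h_{i+4pm}$, $m\ge1$. Indeed, a term from an earlier period is supported at distance at least $q\ell_j/4=\ell_j+d_j$ from both ends of the rest. Hence Lemma 3.1, applied on $J_i$, gives
$$\|H_i-S(\ell_j)-L(h_i)\|\le C\eta_i^2+C\sum_{m\ge1}\eta_i^{\,q^m}\le C\eta_i^2.\tag{3.9}$$
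* $G_{2j-1}=S(d_j)W_jS(d_j)$, where $W_j$ is the solution operator of a motion from $D_j$ to $D_j$ of distortion at most $\theta$. This motion contains all the terms from earlier periods.
* $G_{2j}=U_j$.

By Lemma 3.1, the operators $H_i$, $W_j$ and $G_i$ are norm continuous on $\mathcal K$.

### Step 3. An approximate solution

For $j\ge0$, Lemma 2.2 gives a nonzero $b_j\in E_{\mu_j}(D_j)$ with $U_jb_j\perp E_{\gamma_j\mu_j}(D_{j+1})$. For $j\ge1$ define unit vectors in $L^2(D_j)$ by
$$e_{2j-1}=\frac{U_{j-1}b_{j-1}}{\|U_{j-1}b_{j-1}\|},\qquad e_{2j}=\frac{S(-\ell_j)b_j}{\|S(-\ell_j)b_j\|}.$$
They do not depend on the displacement. By construction and (2.1),
$$e_{2j-1}\perp E_{\theta^8\mu_j},\qquad e_{2j}\in E_{\mu_j},\qquad N(e_i)\le K\mu_j.\tag{3.10}$$

We claim that there are $y_i\in L^2(D_j)$ and $c_i>0$, continuous on $\mathcal K$, such that
$$\|y_i-S(\ell_j)e_i\|\le\eta_i^2,\qquad\|c_i^{-1}G_iy_i-e_{i+1}\|\le\eta_{i+1}^2,\qquad c_i\ge e^{-KT\mu_j}.\tag{3.11}$$

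If $i=2j$, take $y_i=S(\ell_j)e_i$ and $c_i=\|U_jy_i\|$. Both errors vanish, and the lower bound on $c_i$ follows from (2.2). The same inequality gives
$$c_{2j}\le\exp(-\tau_0\gamma_j\mu_j/\kappa).\tag{3.12}$$

If $i=2j-1$, apply Lemma 2.3 with
$$W=W_j,\qquad\mu=\theta\mu_j,\qquad a=S(\ell_j+d_j)e_i,\qquad b=S(-d_j)e_{i+1}.$$
We obtain $f\in E_{\theta^7\mu_j}$, $g\perp E_{\theta\mu_j}$ and $c_i=c$. Put $y_i=S(\ell_j)e_i+S(-d_j)f$. Then
$$G_iy_i=S(d_j)W_j(a+f)=c_i\big(e_{i+1}+S(d_j)g\big).$$
By (3.10), $\|a\|\le e^{-\theta^8\mu_jd_j}$ and $\|b\|\le e^{\mu_jd_j}$. Hence
$$\|S(-d_j)f\|\le C_\theta e^{-(\theta^8-\theta^7)\mu_jd_j},\qquad\|S(d_j)g\|\le C_\theta e^{-(\theta-1)\mu_jd_j}.$$
By (3.6), both are at most $\eta_i^2=\eta_{i+1}^2$. Finally, $\|a\|\ge e^{-K\mu_j(\ell_j+d_j)}$ and $K\ge\theta^4$. The lower bound in Lemma 2.3 therefore gives
$$c_i\ge C_\theta^{-1}e^{-K\mu_j(t_j-s_j)}\ge e^{-KT\mu_j}.$$
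This proves (3.11).

### Step 4. The fixed point

In each window, only finitely many components of the error have to be removed. Let
$$Y_i=G_i^*E_{M\mu_j},\qquad\Pi_i=\Pi_{Y_i},$$
where $E_{M\mu_j}$ is taken in the domain at the end of the gap. Since $G_i^*$ is injective, $\Pi_i$ is continuous on $\mathcal K$. If $z\perp Y_i$, then $G_iz\perp E_{M\mu_j}$. So (2.2), (3.4) and (3.11) give
$$\|c_i^{-1}G_i(I-\Pi_i)\|\le e^{KT\mu_j}e^{-\tau_0M\mu_j/\kappa}=e^{-KT\mu_j}.\tag{3.13}$$

By (2.1), $N\le\kappa M\mu_j$ on $Y_i\setminus\{0\}$. Also $N(e_i)\le\kappa M\mu_j$. We may thus apply Corollary 3.1 on $J_i$ with $a=e_i$, $Y=Y_i$ and $\Lambda=\kappa M\mu_j$. It gives a map $\mathcal R_i$ such that, for $z\in Y_i$,
$$\Pi_iL(\mathcal R_iz)e_i=z,\qquad\|\mathcal R_iz\|_{C^k}\le B_k\,e^{(A-1)\sqrt{\mu_j}}\|z\|.\tag{3.14}$$

For each element of $\mathcal K$, define recursively
$$v_1=e_1,\qquad z_i=H_iv_i-y_i,\qquad v_{i+1}=c_i^{-1}G_i\big(y_i+(I-\Pi_i)z_i\big).\tag{3.15}$$
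These vectors are continuous on $\mathcal K$, and
$$\|v_i-e_i\|\le2\eta_i^2.\tag{3.16}$$
Indeed, this holds for $i=1$. If it holds for $i$, then $\|z_i\|\le4$, because $H_i$ is a contraction. By (3.11) and (3.13),
$$\|v_{i+1}-e_{i+1}\|\le\eta_{i+1}^2+4e^{-KT\mu_j}\le2\eta_{i+1}^2.$$
The last inequality holds because $\log(1/\eta_{i+1})=O(\sqrt{\mu_j})$.

Now write
$$z_i-L(h_i)e_i=H_i(v_i-e_i)+\big(H_i-S(\ell_j)-L(h_i)\big)e_i+\big(S(\ell_j)e_i-y_i\big).$$
By (3.16), (3.9) and (3.11), its norm is at most $C\eta_i^2$, with $C$ independent of $i$ and $\mu_0$. Define
$$\widetilde h_i=-\mathcal R_i\Pi_i\big(z_i-L(h_i)e_i\big).\tag{3.17}$$
By (3.14), for all $k$ simultaneously,
$$\|\widetilde h_i\|_{C^k}\le Ce^{-\sqrt{\mu_j}}B_k\eta_i\le B_k\eta_i.$$
Hence $(h_i)\mapsto(\widetilde h_i)$ maps $\mathcal K$ into itself. Each of its components is continuous, so the Schauder–Tychonoff theorem gives a fixed point.

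At the fixed point, apply the map $\Pi_iL(\cdot)e_i$ to (3.17). By (3.14),
$$\Pi_iL(h_i)e_i=-\Pi_iz_i+\Pi_iL(h_i)e_i.$$
Thus $\Pi_iz_i=0$, and (3.15) becomes
$$G_iH_iv_i=c_iv_{i+1}\qquad\text{for all }i\ge1.\tag{3.18}$$

### Step 5. Double exponential decay

Take the motion given by the fixed point, and let $u$ be the solution with $u(s_1)=e_1$. By Lemma 2.1 it never vanishes, so its restriction to $t\ge0$ is a nonzero solution of (1.1).

By (3.18), the value of $u$ at the left endpoint of $J_i$ is $c_1\cdots c_{i-1}v_i$. We have $\frac12\le\|v_i\|\le\frac32$, and $\|u(t)\|$ is nonincreasing. So (3.12) gives
$$\|u(t)\|\le3c_{2j}\le3\exp(-\tau_0\gamma_j\mu_j/\kappa)\qquad(t\ge s_{j+1}).$$
For $s_{j+1}\le t\le s_{j+2}$ we have $\mu_j\ge c\rho^{t/T}$, with $c>0$ independent of $j$. By (3.3), $\|u(t)\|\le\exp(-e^{\sigma t})$ for large $t$.

By (3.8), the new motion tends to $\Phi$ in $C^\infty$ as $\mu_0\to\infty$. This proves Theorem 1.3 for every $p$ satisfying (3.5). $\square$

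**Proof of Theorem 1.1.** We may assume $\delta\le1$. Fix a smooth $1$-periodic function $\zeta$ with $0\le\zeta\le1$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. We define a motion $\Phi^0$ with a small amplitude $\varepsilon>0$ and a period $T'$.

If $n=2$, then $\Omega=\{R_1<|x|<R_2\}$ with $R_1>0$. Put
$$\Phi^0_t(x)=x-\varepsilon\zeta(t/T')\,(R_2-|x|)\frac x{|x|}.$$

If $n\ge3$, approximate a smooth rotation invariant defining function of $\Omega$ by a polynomial, in $C^{r+1}$ on a large ball. Average the polynomial over the rotations. This gives a domain of revolution $F(\Omega)$ with analytic boundary, where $F$ is an embedding and $\|F-\mathrm{id}\|_{C^r}\le\delta/4$. If $\partial\Omega$ is already analytic, take $F=\mathrm{id}$. Put
$$\Phi^0_t=\operatorname{diag}\big(1,\dots,1,1+\varepsilon\zeta(t/T')\big)\circ F.$$

In both cases all domains are domains of revolution with analytic boundary. The passage from $D_0$ to $D_1$ preserves $R$ and increases the volume. There are $c_1,C_1>0$, depending only on $\Omega$, such that for small $\varepsilon$
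$$\mathcal I(D_1)/\mathcal I(D_0)\ge e^{2c_1\varepsilon},\qquad\int_0^{T'}\omega\,dt\le C_1(\varepsilon+\varepsilon^2/T').\tag{3.19}$$

For (ii), take $T'=1$ and $\varepsilon=c_2\delta$, where $c_2=c_2(\Omega,r)$ is so small that $\|\Phi^0-\mathrm{id}\|_{C^r(\overline\Omega\times\mathbb R)}\le\delta/2$. Then apply Theorem 1.3 with exponent $c_1\varepsilon$.

For (i), fix $\varepsilon$ so small that
$$\sup_t\|\Phi_t^0-\mathrm{id}\|_{C^r(\overline\Omega)}\le\delta/2,\qquad3C_1\varepsilon/T<c_1/2.$$
Choose $\gamma_0,\gamma_1,\theta$ as in Step 2 with $\rho\ge e^{c_1\varepsilon}$. These choices and the domains $D_0,D_1$ do not depend on $T'$. Now take $T'=T/p$, and run Steps 2–5 with $T'$ in place of $T$.

Since $T'/\tau_0=8$, (3.4) shows that the right side of (3.5) is at most $C\kappa^3$, with $C$ independent of $p$. By (3.19), this is at most $C'\exp(3C_1\varepsilon^2p/T)$. The left side of (3.5) is at least $\exp(c_1\varepsilon p/2)$. Hence (3.5) holds for large $p$. So does (3.3), which now reads $\rho>e^{\sigma T/p}$. The construction gives the required motion, of period $pT'=T$. $\square$

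**Proof of Corollary 1.1.** Let $\mathcal M$ be the solution operator over one period, and let
$$\mathcal N=\{f:\ \|\mathcal M^kf\|^{1/k}\to0\}.$$
This is the space of initial values of solutions that decay faster than every exponential. It is invariant under $\mathcal M$, and nonzero by Theorem 1.1. If it were finite-dimensional, $\mathcal M$ would be nilpotent on it. This contradicts the injectivity of $\mathcal M$.

By Lemma 1.1, the period map of the reversed motion is $\mathcal M^*$, which is compact and injective. So each generalized eigenvector $\psi$ lies in a finite-dimensional invariant space on which $\mathcal M^*$ is invertible. For $f\in\mathcal N$,
$$|\langle f,\psi\rangle|=|\langle\mathcal M^kf,(\mathcal M^*)^{-k}\psi\rangle|\le C^k\|\mathcal M^kf\|\,\|\psi\|\longrightarrow0.$$
Thus all generalized eigenvectors of $\mathcal M^*$ are orthogonal to the infinite-dimensional space $\mathcal N$. $\square$

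**Remark 3.1.** If $\Omega$ is a ball, $n\ge3$ and $\delta$ is small, all the domains $\Omega_t$ in Theorem 1.1 are strictly convex. The return in Theorem 1.3 is arbitrary. Hence every domain that can be moved to a ball ($n\ge3$) or to an annulus ($n=2$) occurs along a periodic motion, in general not small, with a double exponentially decaying solution.

**Remark 3.2.** By (4.1) below, Theorem 1.1(ii) also gives real scalar parabolic equations in the fixed domain $\Omega$ with a double exponentially decaying solution. Their coefficients are smooth, periodic in time, and arbitrarily close to those of the heat equation in any given $C^k$ norm.

**Remark 3.3.** The fast decay concerns special initial values. If all $\Omega_t$ contain a fixed ball, positive solutions decay at most exponentially, by comparison. We do not know whether Theorem 1.1 holds for the planar disc, for general domains without symmetry, or with real analytic motions.

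## 4 Appendix

**Proof of Lemma 1.1.** The function $w(x,t)=u(\Phi_t(x),t)$ satisfies, in the fixed domain $\Omega$,
$$w_t=\operatorname{div}(\mathbf a\nabla w)+\mathbf b\cdot\nabla w,\qquad w|_{\partial\Omega}=0,\tag{4.1}$$
where
$$\mathbf a=(D\Phi^{\top}D\Phi)^{-1},\qquad\mathbf b=\mathbf a\nabla\log|\det D\Phi|+(D\Phi)^{-1}\partial_t\Phi.$$
This equation has smooth coefficients and is uniformly parabolic on compact time intervals. Existence, uniqueness, regularity and compactness are therefore classical.

The identity $\frac d{dt}\|u\|^2=-2\|\nabla u\|^2$ gives the contraction property. If $\psi_t+\Delta\psi=0$ in $\Omega_t$ and $\psi=0$ on $\partial\Omega_t$, then $\int_{\Omega_t}u\psi$ is constant by Green's formula. This identifies the adjoint. $\square$

**Proof of Lemma 3.1.** Write $\xi=\xi_h$, and let $\mathcal A_h$ be the operator on the right side of (4.1) for $\Phi=\mathrm{id}+\xi$. Its coefficients are smooth functions of $(D\xi,D^2\xi,\xi_t)$. Therefore, as operators from $H_0^1(D)$ to $H^{-1}(D)$ and uniformly in $t$,
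$$\mathcal A_h-\mathcal A_{h'}=O(\|h-h'\|_{C^2}),\qquad\mathcal A_h=\Delta+\mathcal B_h+O(\|h\|_{C^2}^2),$$
where
$$\mathcal B_hw=(\xi_t-\Delta\xi)\cdot\nabla w-2\sum_{k,m}\partial_k\xi_m\,\partial_k\partial_mw.$$
Let $v=S(t)a$. Define $L(h)a=\dot w(\tau)$, where $\dot w_t-\Delta\dot w=\mathcal B_hv$ with zero initial and boundary data.

The energy estimate
$$\|w\|_{L^\infty L^2}+\|w\|_{L^2H_0^1}\le C\big(\|w(0)\|+\|w_t-\Delta w\|_{L^2H^{-1}}\big)$$
holds with $C$ independent of $\tau$. For small $h$ it also holds with $\mathcal A_h$ in place of $\Delta$. Let $w_h$ be the solution of (4.1) with initial value $a$. Applying the estimate to $\dot w$, to $w_h-w_{h'}$ and to $w_h-v-\dot w$ gives the three bounds of the lemma.

Now let $h$ vanish near $t=0$ and $t=\tau$. Since $(\partial_t-\Delta)(\xi\cdot\nabla v)=\mathcal B_hv$, the function $z=\dot w-\xi\cdot\nabla v$ solves the heat equation in $D$, with
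$$z(0)=0,\qquad z(\tau)=L(h)a,\qquad z|_{\partial D}=-h\,\partial_\nu v.$$
Green's formula gives
$$\frac d{dt}\langle z(t),S(\tau-t)\psi\rangle=\int_{\partial D}h\,\partial_\nu v\;\partial_\nu S(\tau-t)\psi.$$
Integrating over $(0,\tau)$ proves (3.1). $\square$
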